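# The Optimal Error of Weight-Space Editing with Neural Functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural functional networks (NFNs) can be trained to change the image stored in an implicit neural representation (INR) by rewriting its weights. We ask which image operations they can perform when the image is large compared with the NFN. For wide SIRENs with at least two hidden layers, drawn from a random-phase ensemble that encodes white noise, we find the exact limiting optimal error for every local Lipschitz operation. Suppose that the product of the NFN's depth, channel count and numerical precision is sublinear in the number of pixels. Then no editor beats translating the image and changing its intensities affinely. If the editor may widen the INR by a factor $k$, the optimum is the best affine filter with $k$ taps. No polynomial widening makes the error of a non-affine operation vanish. For example, an editor that keeps the architecture explains about 3.5% of the variance of a $3\times3$ dilation at best. The size threshold is tight up to a logarithmic factor.

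## 1 Introduction

Permutation equivariant networks on weight space [1, 2] can map one neural network to another. Zhou et al. [1] illustrate this with *style editing*. Their NFN receives the weights of a SIREN [3] and returns new weights, which should encode a dilated or contrast-enhanced version of the original image. They observe that NF-Layers with interactions between weights do much better than a pointwise ablation.

There are two ways in which an editor might succeed. It might apply a rule that transforms the weights directly, at a cost independent of the resolution. Translation is such a rule, since it only changes the first-layer biases. Alternatively, it might decode the image into its channels and synthesize a new network. The experiments cannot separate these possibilities, because the NFN has hundreds of channels in total and an MNIST image has hundreds of pixels. Dilation is a nine-pixel rule in image space. Is it also a small rule in weight space, and which operations are?

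We answer this question for an explicit distribution of SIRENs. Unless an NFN is nearly large enough to decode the whole image, its optimal error is that of a single translated and rescaled copy of the input. With room for $k$ copies in the output network, its optimal error is that of a sum of $k$ such copies. This holds for all NFN parameters and all pointwise nonlinearities.

The proof has two steps. First, the sums pooled by a small NFN reveal almost nothing about most pixels. Second, once those sums are fixed, each edited pixel is a low-rank function of two independent halves of the weights. Editing thus becomes a low-rank approximation problem, whose singular values we can compute.

**Relation to universality theorems.** The closest work is that of Dayan, Eitan and Maron [4]. They show that some operators cannot be approximated within a fixed INR architecture. They also show that weight-space networks of unrestricted size become universal for sufficiently large architectures and inputs in general position. This leads them to output an ensemble of networks, which improves editing results by up to 34%. Our obstruction persists when the architecture can represent every image and the inputs are in general position. We determine, up to a logarithm, how large the NFN must be to overcome it, and exactly how much an ensemble of $k$ networks gains below that size.

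## 2 Editing with neural functionals

**Table 1:** Limiting fraction of the target's variance explained by the best small NFN on the random-phase ensemble. The entries follow from Theorem 1 and are computed in Section 3.

| Operation | Same architecture | Output widened $k$-fold |
|---|---|---|
| Translation | $1$ | $1$ |
| Histogram equalization | $3/\pi$ | $3/\pi$ |
| $3\times3$ box blur | $1/9$ | $\min(k,9)/9$ |
| $3\times3$ dilation | $\approx0.0345$ | $\approx0.0345\min(k,9)$ |

We fix the model in Sec. 2.1, determine the optimal error in Sec. 2.2, and show in Sec. 2.3 that the hypotheses on size and depth are needed.

### 2.1 Preliminaries

**Image operations.** Let $X\subset\mathbb Z^d$ be a finite set of pixels and let $\Delta\subset\mathbb Z^d$ be a window of $w$ offsets. A function $\psi:\mathbb R^\Delta\to\mathbb R$, which is $K$-Lipschitz for the Euclidean norm, acts on an image $y\in\mathbb R^X$ by

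$$\Psi(y)_x=\psi\big((y_{x+h})_{h\in\Delta}\big).$$

Here $x$ ranges over the interior $X^\circ=\{x\in X:x+\Delta\subseteq X\}$. We write $m=|X^\circ|$.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^\Delta$, and expand $\psi=\sum_\lambda\hat\psi_\lambda H_\lambda$ in orthonormal Hermite polynomials. The degree-one coefficients are $\theta_h=\mathbb E_\gamma[y_h\psi(y)]$. We list them by decreasing absolute value as $\theta_{(1)},\theta_{(2)},\dots$, padded with zeros.

**The random-phase ensemble.** A SIREN $f_U$ has weights $W^{(i)}\in\mathbb R^{n_i\times n_{i-1}}$ and biases $v^{(i)}$ for $1\le i\le L$, with $n_0=d$ and $n_L=1$. Its hidden activations are sines and its output layer is linear. We take $L\ge3$ and write $n=n_{L-1}$. We assume $n\ge\max(3,n_{L-3})$, which allows equal hidden widths.

Call layer $L-2$ the *feature layer*, and let $g_j(x)$ be the output of its $j$-th neuron. Fix the first $L-2$ layers in any way such that the feature layer splits into two halves $J_1,J_2$, each of whose features span $\mathbb R^X$. For instance, when $L=3$ each half can be a real Fourier basis of a rectangular grid. Fix any $v^{(L-1)}\in[-\pi,\pi]^n$.

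Now draw $\alpha,\beta\in[-\pi,\pi]^{X\times n}$ with independent uniform entries. Let $W^{(L-1)}$ be the minimum-norm solution of

$$\sum_{j\in J_1}W^{(L-1)}_{lj}g_j(x)=\alpha_{x,l},\qquad v^{(L-1)}_l+\sum_{j\in J_2}W^{(L-1)}_{lj}g_j(x)=\beta_{x,l}.$$

Set every output weight to $\sqrt{2/n}$ and the output bias to zero. The encoded image is

$$y_x=f_U(x)=\sqrt{2/n}\,\sum_{l=1}^n\sin(\alpha_{x,l}+\beta_{x,l}).\tag{1}$$

Its pixels are independent with mean $0$ and variance $1$, and they become Gaussian as $n\to\infty$. The hidden biases may all be distinct, which is the general-position condition of [4].

**Editors.** An NF-Layer [1] updates each entry of a weight-space feature using row sums, column sums and the entry itself. A *$(T,c,b)$-editor* $\Phi$ has $T\ge1$ such layers, of either the NP or the HNP type, each with at most $c$ input channels. Between layers, every entry may apply an arbitrary Borel map and keep any number of private channels. These maps may depend on the tensor and on input or output indices, so IO-encoding is included.

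The parameter $b$ is the precision of pooling. Each sum over the neurons of the feature layer is formed from two $b$-bit words, one computed from the summands in each half. All other arithmetic may be exact. For example, exact summation of $b_0$-bit fixed-point numbers satisfies this with $b=b_0+\lceil\log_2n_{L-2}\rceil$.

An editor has *widening $k$* if each hidden neuron is replaced by $k$ neurons, and each entry outputs the corresponding block of new weights. The setting of [1] is $k=1$. Block-diagonal outputs give ensembles of $k$ networks. We measure an editor by

$$\operatorname{err}(\Phi)^2=\frac1m\sum_{x\in X^\circ}\mathbb E\big(f_{\Phi(U)}(x)-\Psi(y)_x\big)^2 .$$

### 2.2 Small editors

**Theorem 1.** *Fix a Lipschitz $\psi$. Consider any sequence of random-phase ensembles and budgets with $n\to\infty$ and $Tcb/m\to0$. Let $\mathcal E_k$ be the infimum of $\operatorname{err}(\Phi)^2$ over $(T,c,b)$-editors with widening $k$.*

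*(a) If $k$ is fixed and $c\ge k$, then*

$$\mathcal E_k\longrightarrow \operatorname{Var}_\gamma(\psi)-\sum_{i=1}^k\theta_{(i)}^2 .$$

*One NF-Layer attains this limit, by implementing an affine filter with $k$ taps.*

*(b) If $k=o(n^r)$ for a fixed integer $r\ge1$, then*

$$\liminf\mathcal E_k\ \ge\sum_{|\lambda|>r}\hat\psi_\lambda^2 .$$

*The right side is positive unless $\psi$ is affine.*

In particular, for fixed $k$ the error can vanish if and only if $\psi$ is an affine function of at most $k$ pixels.

The theorem follows from a bound that holds at every finite size. On the torus $(\mathbb R/2\pi\mathbb Z)^{\Delta\times n}$ with the uniform probability measure, define

$$F(z)=\psi\Big(\big(\sqrt{2/n}\,\textstyle\sum_l\sin z_{h,l}\big)_{h\in\Delta}\Big).$$

Let $\sigma_N(F)$ be the $L^2$ distance from $F$ to the functions $a_0+\sum_{i=1}^Na_i\sin(\langle\omega_i,z\rangle+\varphi_i)$ with integer frequency vectors $\omega_i$. Equivalently, $\sigma_N(F)^2$ is the sum of $|\hat F(\omega)|^2$ over $\omega\ne0$ with the $2N$ largest terms removed.

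**Proposition 2.** *Every $(T,c,b)$-editor with widening $k$ satisfies*

$$\operatorname{err}(\Phi)\ \ge\ \sigma_{kn}(F)-11K\sqrt{wTcb/m}.$$

*Proof (sketch).* Condition on all pooled words. The arrays $\alpha$ and $\beta$ remain independent. Each can be moved slightly to an exactly uniform array, and we show that this barely changes the image. An edited pixel is a constant plus $kn$ terms of the form $a\sin(A(\alpha)+B(\beta))$, and each term has rank at most two. The target $F(\alpha+\beta)$ is a convolution kernel, whose singular values are the moduli of its Fourier coefficients. The Eckart–Young theorem gives the bound. Appendix A contains the full proof. ∎

To pass to Theorem 1, note that each pixel's linear contribution to $F$ occupies $2n$ frequencies, so a budget of $2kn$ frequencies covers $k$ pixels. A Hermite term of degree $r$ is asymptotically spread evenly over order $n^r$ frequencies. Appendix B makes this precise.

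**Exact arithmetic.** The bound extends to ordinary ReLU NFNs with exact pooling and bounded parameters. Let $M\ge2$ bound $c$, $k$, the number of input weights, and the magnitudes of the parameters, input weights and pixel coordinates. Each NF-Layer enlarges values and errors by at most $M^{O(1)}$, and each layer of the edited INR enlarges errors by at most $M^{O(T)}$. Rounding the pooled sums to $b=O(TL\log M+\log(1/\varepsilon))$ bits therefore moves every edited pixel by at most $\varepsilon$.

### 2.3 Editors that escape the bound

Once an editor can decode the image, it needs no widening.

**Proposition 3.** *Suppose the feature layer has distinct biases. For all $c,b\ge1$ there is a $(T,c,b)$-editor with $k=1$ and $T=2\lceil|X|/c\rceil+1$ such that*

$$\operatorname{err}(\Phi)\le4\pi K\sqrt{2nw}\;2^{-b}.$$

*Proof (sketch).* Evaluate the INR on $c$ pixels at a time, apply $\psi$, and interpolate the result using the feature layer. See Appendix C. ∎

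On large square grids $|X|\sim m$. Hence $Tc=O(m)$ and $b=O(\log n)$ give vanishing error, and the threshold in Theorem 1 is tight up to a factor $O(\log n)$.

**One additional layer.** Suppose the output INR may be one layer deeper. The editor can form $w$ translated copies of $f_U$ and feed their outputs to a fixed sine layer that approximates $\psi$. Sinusoids span a dense subspace of $L^2(\gamma)$, so the limiting error can be made arbitrarily small with a new layer whose size is independent of $m$ and $n$. By Theorem 1(b), no fixed polynomial widening does this for a non-affine $\psi$.

**One hidden layer.** The hypothesis $L\ge3$ matters even for linear filters. Put $G(\xi)=\sum_h\theta_he^{i\langle\xi,h\rangle}$. Then

$$\sum_h\theta_h\sin(\langle\xi,x+h\rangle+v)=|G(\xi)|\sin\big(\langle\xi,x\rangle+v+\arg G(\xi)\big).$$

When $L=2$, every linear filter is therefore an exact neuron-by-neuron edit with $k=1$.

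## 3 Applications

We evaluate Theorem 1(a) on three operations. The first two model the editing tasks of [1].

### 3.1 Dilating an image

Let $\psi$ be the maximum over a $3\times3$ window. Gaussian integration by parts gives $\theta_h=\mathbb E_\gamma[\partial_h\psi]=1/9$. The variance of the maximum of nine independent standard Gaussians is $V\approx0.357$, so

$$\mathcal E_k\to V-\min(k,9)/81 .$$

Without widening, an optimal editor divides the image by nine and adds a constant. It changes only the output layer and uses no interactions between weights. Nine copies raise the explained variance to about 31%. By Theorem 1(b), further widening gains nothing as long as $k=o(n)$.

Any single dilated pixel can be computed with nine forward passes. The difficulty is to write all of these values into one set of weights.

### 3.2 Increasing contrast

For Gaussian pixels, histogram equalization applies the normal distribution function to each pixel. The target has variance $1/12$ and linear coefficient $1/(2\sqrt\pi)$. Thus

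$$\mathcal E_k\to\frac1{12}-\frac1{4\pi}$$

for every fixed $k$. An editor can match the best linear approximation of the tone curve, but it captures none of the remainder.

### 3.3 Blurring an image

For the $3\times3$ average, $\theta_h=1/9$ and $\operatorname{Var}_\gamma(\psi)=1/9$. Hence $\mathcal E_k\to(9-k)/81$ for $k\le9$. Each added ensemble member removes the same amount of error, until the ninth makes the edit exact.

## 4 Related work

NF-Layers were introduced by Zhou et al. [1], and an equivalent of the HNP layer by Navon et al. [2]. Later architectures use message passing [5, 6] or attention [7]. Dayan et al. [4] compare their expressive power without size constraints. Probing methods [8, 9] study what can be read from a network by evaluating it. Xu et al. [10] edit INRs by composing their derivatives with an additional network, which is close in spirit to the extra layer of Sec. 2.3. We know of no earlier determination of the optimal editing error for NFNs of limited size.

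Our proof draws on several existing ideas. Loukas [11] used communication arguments to bound the size of graph networks. For one pixel, Lemma 5 expresses the hardness of estimating an inner product with little communication, which is known from the gap-Hamming problem [12, 13]. Turning relative entropy into a coupling is the method of Marton [14] and Talagrand [15]. Rank across a partition of the inputs is an established measure of expressivity [16]. The correspondence between width and polynomial degree has close analogues in depth separation [17] and random features [18]. The Hermite limit of elementary symmetric polynomials is classical [19].

## 5 Conclusion

On the random-phase ensemble, an NFN that is too small to decode the image edits no better than an affine filter with one tap per copy of the network. Non-affine edits become possible when the NFN grows nearly in proportion to the pixel count, or when the output INR gains a layer. This suggests testing editors at increasing resolution with a fixed channel budget, and allowing their outputs to grow in depth.

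**Limitations and future work.** The exact error formula concerns white-noise images and SIRENs whose feature layer is wider than the pixel count. It rules out a small editor that works for all such SIRENs, but it does not predict performance on trained INRs of natural images. In particular, the experiments of [1] lie outside its range. The rank argument uses the sine activation of the last hidden layer, and other activations remain open. Attention between rows of a weight matrix [7] pools many more numbers than an NF-Layer and is not covered.

## Appendix A: Proof of Proposition 2

Write $N=kn$. We use two classical results.

- **Talagrand's inequality** [15]. A probability measure $\mu$ on a Euclidean space can be coupled with the standard Gaussian measure so that the expected squared distance is at most twice the relative entropy of $\mu$ with respect to that Gaussian.
- **The Schmidt–Eckart–Young theorem.** The squared Hilbert–Schmidt distance from an operator with singular values $s_1\ge s_2\ge\cdots$ to the operators of rank at most $r$ is $\sum_{i>r}s_i^2$.

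### A.1 Conditioning on the pooled sums

Let $\Pi$ be the list of all $b$-bit words produced while the editor runs.

**Lemma 4.** *$\Pi$ takes at most $2^{6nTcb}$ values. Each event $\{\Pi=\tau\}$ has the form $\{\alpha\in S_\tau,\ \beta\in S'_\tau\}$. On this event,*

$$f_{\Phi(U)}(x)=a_0+\sum_{l=1}^Na_l\sin\big(A_{x,l}(\alpha)+B_{x,l}(\beta)\big),\tag{2}$$

*where the numbers $a_l$ and the functions $A_{x,l},B_{x,l}$ are determined by $\tau$.*

*Proof.* Let $\xi_j$ collect the features attached to neuron $j$ of the feature layer. These are the features on row $j$ of $W^{(L-2)}$, on $v^{(L-2)}_j$, and on column $j$ of $W^{(L-1)}$. Let $\zeta$ collect all remaining features.

Both types of NF-Layer are linear and commute with permutations of $j$. By parameter sharing [1, Appendices B and C], they have the form

$$\xi_j\mapsto M_1\xi_j+M_2\sum_{j'}\xi_{j'}+M_3\zeta,\qquad \zeta\mapsto M_4\sum_{j'}\xi_{j'}+M_5\zeta .$$

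The pooled vector has $n_{L-3}+n+1$ coordinates per channel. Even if the totals of the two matrices are pooled separately, there are at most $2n+3\le3n$ sums per channel. Each uses $2b$ bits, which gives the bound on the number of values.

Initially $\zeta$ is constant, the $\xi_j$ with $j\in J_1$ depend only on $\alpha$, and those with $j\in J_2$ depend only on $\beta$. By induction, the same holds after every layer once the words produced so far are fixed. Every word from the first half is therefore a function of $\alpha$ and earlier words, and similarly for the second half.

Let $S_\tau$ consist of those $\alpha$ that produce each first-half word of $\tau$ when supplied with the earlier words of $\tau$. Define $S'_\tau$ in the same way. Induction over the layers shows that $\Pi=\tau$ exactly on $S_\tau\times S'_\tau$.

On this event, the edited layers below the feature layer are constant. So are the edited $v^{(L-1)}$, $W^{(L)}$ and $v^{(L)}$. The copies of a neuron in $J_1$ have activations and outgoing weights that depend only on $\alpha$, and those in $J_2$ only on $\beta$. Every preactivation in the last hidden layer thus splits as in (2). ∎

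### A.2 Replacing the image by one independent of the pooled sums

**Lemma 5.** *There are arrays $\alpha^0,\beta^0$ with the following properties.*

1. *Given $\Pi$, the pair $(\alpha,\alpha^0)$ is independent of $(\beta,\beta^0)$, and both $\alpha^0$ and $\beta^0$ are uniform on $[-\pi,\pi]^{X\times n}$.*
2. *The image $y^0$ obtained from $\alpha^0,\beta^0$ by (1) satisfies $\sum_{x\in X}\mathbb E(y_x-y^0_x)^2\le105\,Tcb$.*

*Proof.* Fix a value $\tau$ of positive probability. By Lemma 4, $\alpha$ and $\beta$ are conditionally independent and uniform on $S_\tau$ and $S'_\tau$. The relative entropies of these two laws with respect to the uniform law on the cube sum to $\ln(1/\mathbb P(\Pi=\tau))$.

The increasing bijection that sends a standard Gaussian to the uniform law on $(-\pi,\pi)$ is $\sqrt{2\pi}$-Lipschitz. Pull each conditional law back through this map coordinatewise, which preserves relative entropy. Apply Talagrand's inequality and push the coupling forward. Taking the two couplings independently gives property 1, together with

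$$\mathbb E\big[\|\alpha-\alpha^0\|^2+\|\beta-\beta^0\|^2\,\big|\,\Pi=\tau\big]\le4\pi\ln\frac1{\mathbb P(\Pi=\tau)} .$$

The average of the logarithm is the entropy of $\Pi$. Hence

$$\mathbb E\big[\|\alpha-\alpha^0\|^2+\|\beta-\beta^0\|^2\big]\le24\pi\ln2\cdot nTcb.\tag{3}$$

Fix a pixel $x$, and define vectors in $\mathbb R^{2n}$ by

$$p=(\sin\alpha_{x,l},\cos\alpha_{x,l})_{l\le n},\qquad q=(\cos\beta_{x,l},\sin\beta_{x,l})_{l\le n}.$$

Define $p^0,q^0$ likewise. Then $y_x=\sqrt{2/n}\,\langle p,q\rangle$ and $y^0_x=\sqrt{2/n}\,\langle p^0,q^0\rangle$. Write $\mathbb E_\tau$ for expectation given $\Pi=\tau$, and put

$$P=2\,\mathbb E_\tau\big[(p-p^0)(p^0)^\top\big],\qquad \delta_1=\mathbb E_\tau\|p-p^0\|^2 .$$

Define $Q$ and $\delta_2$ from $q,q^0$ in the same way.

Since $\|p\|=\|p^0\|$, we have $\operatorname{tr}P=-\delta_1$. The coordinates of $\sqrt2\,p^0$ are orthonormal under $\mathbb E_\tau$, so Bessel's inequality gives $\|P\|_F^2\le2\delta_1$. Orthonormality also gives $2\mathbb E_\tau[p(p^0)^\top]=I+P$. The same statements hold for $Q$. By conditional independence,

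$$
\begin{aligned}
\mathbb E_\tau[y_xy_x^0]&=\frac1{2n}\langle I+P,\,I+Q\rangle_F\\
&=1+\frac{\operatorname{tr}P+\operatorname{tr}Q+\langle P,Q\rangle_F}{2n}\ \ge\ 1-\frac{\delta_1+\delta_2}{n}.
\end{aligned}
$$

The last step uses $\langle P,Q\rangle_F\ge-\tfrac12(\|P\|_F^2+\|Q\|_F^2)$.

Now average over $\tau$. Unconditionally, both $y_x$ and $y_x^0$ have second moment $1$, so

$$\mathbb E(y_x-y_x^0)^2=2-2\,\mathbb E[y_xy^0_x]\le\frac2n\,\mathbb E[\delta_1+\delta_2].$$

A chord is no longer than its arc, so $\|p-p^0\|^2\le\sum_l(\alpha_{x,l}-\alpha^0_{x,l})^2$, and similarly for $q$. Summing over $x$ and using (3) gives the bound $48\pi\ln2\cdot Tcb\le105\,Tcb$. ∎

### A.3 The rank bound

Fix $\tau$ and $x\in X^\circ$, and write $R=f_{\Phi(U)}(x)$. Let $\chi_\omega(\alpha^0)$ be the character with frequency $\omega\in\mathbb Z^{\Delta\times n}$, evaluated on the restriction of $\alpha^0$ to $x+\Delta$. Then

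$$\Psi(y^0)_x=\sum_\omega\hat F(\omega)\,\chi_\omega(\alpha^0)\chi_\omega(\beta^0).$$

For nonzero $\omega,\omega'$, define

$$C_{\omega,\omega'}=\mathbb E_\tau\big[R\;\overline{\chi_\omega(\alpha^0)}\;\overline{\chi_{\omega'}(\beta^0)}\big].$$

The constant in (2) contributes nothing to $C$. By the addition formula for sine, the rest of $R$ is a sum of $2N$ products of a bounded function of $\alpha$ and a bounded function of $\beta$. By property 1 of Lemma 5, each product contributes a matrix of rank at most one. Thus $\operatorname{rank}C\le2N$.

The products $\chi_\omega(\alpha^0)\chi_{\omega'}(\beta^0)$ are orthonormal under $\mathbb E_\tau$. Bessel's inequality and the Schmidt–Eckart–Young theorem give

$$\mathbb E_\tau\big(R-\Psi(y^0)_x\big)^2\ \ge\ \big\|C-\operatorname{diag}(\hat F(\omega))_{\omega\ne0}\big\|_{HS}^2\ \ge\ \sigma_N(F)^2.\tag{4}$$

Each pixel belongs to at most $w$ windows, so Lemma 5 also gives

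$$\frac1m\sum_{x\in X^\circ}\mathbb E\big(\Psi(y)_x-\Psi(y^0)_x\big)^2\le\frac{105\,K^2wTcb}{m}.\tag{5}$$

Average (4) over $\tau$ and $x$, and combine it with (5) by the triangle inequality in $L^2$. Since $\sqrt{105}<11$, Proposition 2 follows. ∎

## Appendix B: Proof of Theorem 1

### B.1 The spectrum of the target

Let $z$ be uniform on the torus. Put $u_{h,l}=\sqrt{2/n}\sin z_{h,l}$ and $Y_h=\sum_lu_{h,l}$, so that $F=\psi(Y)$. The vector $Y$ converges in law to $\gamma$. By Hoeffding's inequality, each of its moments is bounded uniformly in $n$. Therefore

$$\mathbb E\,g(Y)\to\mathbb E_\gamma\,g\quad\text{for every continuous $g$ of polynomial growth.}\tag{6}$$

Let $e_q$ and $p_j$ be the elementary symmetric polynomials and power sums of $u_h=(u_{h,l})_l$. Newton's identities say that, as formal power series,

$$\sum_qe_qt^q=\exp\Big(\sum_{j\ge1}(-1)^{j-1}p_jt^j/j\Big).$$

Thus $q!\,e_q$ is a polynomial in $p_1,\dots,p_q$ that does not depend on $n$. When $p_2=1$ and $p_j=0$ for $j\ge3$, this polynomial is the monic Hermite polynomial $\mathrm{He}_q(p_1)$, whose generating function is $\exp(p_1t-t^2/2)$.

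In our case $p_1=Y_h$. The sum $p_2$ lies in $[0,2]$ and tends to $1$ in probability, while $|p_j|\le2^{j/2}n^{1-j/2}\to0$ for $j\ge3$. It follows that $q!\,e_q(u_h)-\mathrm{He}_q(Y_h)\to0$ in every $L^s$ with $s<\infty$. Consequently, the functions

$$P_\lambda=\prod_{h\in\Delta}\sqrt{\lambda_h!}\;e_{\lambda_h}(u_h)$$

satisfy $\|P_\lambda-H_\lambda(Y)\|_2\to0$ and $\|P_\lambda\|_2\to1$.

Expanding the sines shows that the Fourier support of $P_\lambda$ consists of the vectors in $\{0,\pm1\}^{\Delta\times n}$ with exactly $\lambda_h$ nonzero entries in block $h$. These supports are disjoint for different $\lambda$. The nonzero coefficients of $P_\lambda$ all have the same modulus, and their number is

$$M_\lambda=\prod_h2^{\lambda_h}\binom n{\lambda_h}=\Theta(n^{|\lambda|}).$$

For a fixed degree $D\ge1$, put $F_D=\sum_{|\lambda|\le D}\hat\psi_\lambda P_\lambda$. By (6),

$$\limsup_{n\to\infty}\|F-F_D\|_2^2\le\sum_{|\lambda|>D}\hat\psi_\lambda^2.\tag{7}$$

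### B.2 Lower bounds

Choose any $2N$ nonzero frequencies, and let $t_\lambda\in[0,1]$ be the fraction of the support of $P_\lambda$ that they cover. The squared Fourier mass of $F_D$ on the remaining nonzero frequencies is

$$\sum_{1\le|\lambda|\le D}(1-t_\lambda)\,\hat\psi_\lambda^2\,\|P_\lambda\|_2^2,\qquad\text{where }\sum_\lambda t_\lambda M_\lambda\le2N .$$

For part (a), $N=kn$ with $k$ fixed. Each degree-one support has size $2n$, so the degree-one fractions sum to at most $k$. All other fractions are $O(1/n)$. Hence

$$\liminf_n\sigma_N(F_D)^2\ge\sum_{1\le|\lambda|\le D}\hat\psi_\lambda^2-\sum_{i\le k}\theta_{(i)}^2 .$$

For part (b), $N=o(n^{r+1})$, so $t_\lambda\to0$ whenever $|\lambda|>r$. Hence

$$\liminf_n\sigma_N(F_D)^2\ge\sum_{r<|\lambda|\le D}\hat\psi_\lambda^2 .$$

Since $\sigma_N$ is a distance to a set, $\sigma_N(F)\ge\sigma_N(F_D)-\|F-F_D\|_2$. Apply (7), let $D\to\infty$, and use Proposition 2. This proves both lower bounds.

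If the sum in part (b) is zero, the continuous function $\psi$ is a polynomial. A globally Lipschitz polynomial is affine.

### B.3 The matching editor

We may assume $k\le w$, since extra copies can be given zero output weights. Let $h_1,\dots,h_k$ be the offsets with coefficients $\theta_{(1)},\dots,\theta_{(k)}$.

Output $k$ parallel copies of the input network. In copy $i$, replace $v^{(1)}$ by $v^{(1)}+W^{(1)}h_i$ and multiply the output weights by $\theta_{(i)}$. Set the output bias to $\hat\psi_0$. The $k$ bias shifts are row sums of $W^{(1)}$ weighted by the input index, so one NF-Layer with $k$ channels computes them. No sum over the feature layer is used.

The edited image is $\hat\psi_0+\sum_i\theta_{(i)}y_{x+h_i}$. By (6), its squared error tends to $\operatorname{Var}_\gamma(\psi)-\sum_{i\le k}\theta_{(i)}^2$. ∎

## Appendix C: Proof of Proposition 3

The first NF-Layer sends $v_j^{(L-2)}$ to column $j$ of $W^{(L-1)}$. These biases are fixed and distinct, so each entry of the column can identify $j$, and hence the fixed function $g_j$.

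Process the pixels in batches of $c$, with two NF-Layers per batch. Entry $(l,j)$ forms $W^{(L-1)}_{lj}g_j(x)$ for each pixel $x$ in the batch. The first layer sends the row sums to the entries $v^{(L-1)}_l$. Each of these adds its bias and applies $\sqrt{2/n}\sin(\cdot)$. The second layer sums over $l$ and broadcasts the results to all entries, which store them in private channels.

Each half of a row sum lies in $[-2\pi,2\pi]$, so a $b$-bit word represents it within $2\pi\,2^{-b}$. After $2\lceil|X|/c\rceil+1$ layers, every entry therefore holds the same image $\tilde y$, with

$$\|\tilde y-y\|_\infty\le4\pi\sqrt{2n}\,2^{-b}.$$

Each entry now computes $t_x=\Psi(\tilde y)_x$, extended by zero outside $X^\circ$, and $\rho=1+\max_x|t_x|$. It also computes the minimum-norm coefficients $\eta_j$ that satisfy

$$\sum_{j\in J_1}\eta_jg_j(x)=\arcsin(t_x/\rho)\qquad(x\in X),$$

and sets $\eta_j=0$ for $j\in J_2$.

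The editor keeps the first $L-2$ layers. It outputs $W^{(L-1)}_{lj}=\eta_j$, sets every output weight to $\rho/n$, and sets the last two bias vectors to zero. The edited network equals $\Psi(\tilde y)$ on $X^\circ$. Its error at each pixel is at most $K\sqrt w\,\|\tilde y-y\|_\infty$, which is the claimed bound. ∎
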